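# THE PRICE OF CONTINUITY IN LEAST SQUARES REGRESSION UNDER UNIMODALITY AND OLIGOMODALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The least squares fit of a vector by a profile with at most $k$ peaks can jump under an arbitrarily small change of the data. This paper determines how much fit must be given up, in the worst case, to remove the jumps. No continuous method can guarantee, for all vector lengths $J$, a residual sum of squares within a constant factor smaller than $2k$ of the minimum. Conversely, every factor larger than $2k$ is achieved by a method whose Lipschitz constant does not depend on $J$. Both statements hold with or without non-negativity. The second is an existence result. For one peak, no sign constraint and $J\ge3$, the exact threshold is $2-2/J$, and an explicit linear-time algorithm comes arbitrarily close to it.

KEY WORDS: unimodal regression; oligomodal regression; monotone regression; stability; continuous selection; Lipschitz retraction

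## 1. INTRODUCTION

In curve resolution one often knows how many peaks a profile may have. Bro and Sidiropoulos [1] showed that the best fit with one peak can be read off from two monotone regressions, by an algorithm they call *ulsr*. They also outlined an oligomodal version for several peaks.

They observed that the answer need not be unique. The vector $[1\ 0\ 0\ 0\ 1]^T$ is fitted equally well by $[1\ \tfrac14\ \tfrac14\ \tfrac14\ \tfrac14]^T$ and by its mirror image. A tiny perturbation therefore moves the estimated peak from one end to the other. This matters when a model is judged, as in their split-half experiment, by whether similar data give similar profiles. On the other hand, they object to *ad hoc* corrections because these carry no guarantee on the loss.

The two concerns suggest a question. *How close to least squares can a method stay if its output must depend continuously on the data?*

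We show that the price is a factor $2k$, one unit for each monotone piece of the profile. Any larger factor already buys a Lipschitz constant that does not deteriorate as the sampling becomes finer.

Exact algorithms for these regressions are given in References 1–5, and statistical properties of the unimodal fit are studied in References 6–8. The Lipschitz constraint in Reference 9 bounds the slope of the fitted curve, not its dependence on the data. The closest work is the theory of continuous near-best approximation [10–12], which in particular characterizes the sets for which every tolerance can be met continuously. We know of no determination of the smallest tolerance for the present constraints. Nor do we know of an earlier Lipschitz retraction onto the $k$-modal vectors, $k\ge2$, whose Euclidean constant is independent of $J$.

### 1.1. Organization

Background on monotone regression comes next. Section 2 states the problem, Section 3 gives the algorithms and theorems, and Section 4 revisits the example above. The longer proofs are in the Appendix.

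The words increasing and decreasing are meant weakly. Norms are Euclidean or $L^2$. An interval $(a,b)$ with $a\ge b$ is empty.

### 1.2. Background

It is useful to let break points fall between measurements, so we work with bounded functions $\beta$ on $(0,J)$. Let $E$ be a finite union of open intervals. Write $P_E^+\beta$ for the $L^2$ projection of $\beta$ onto the functions that increase on each component of $E$, and put
$$R_E^+\beta=\beta-P_E^+\beta,\qquad e^+(E)=\|R_E^+\beta\|^2 .$$
A minus sign denotes the decreasing version. The following hold for either sign.

- **(M1)** $P_E$ and $R_E$ are 1-Lipschitz, and $P_E$ does not increase the supremum norm. The loss $e$ increases with $E$, is additive over components, and is continuous in the end points of an interval.
- **(M2)** If $E\subset E'$, then $\langle R_E\beta,R_{E'}\beta\rangle=e(E)$. Hence $\|R_{E'}\beta-R_E\beta\|^2=e(E')-e(E)$.
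- **(M3)** If $\beta$ increases on an interval $S$, so does $P_E^-\beta$.
- **(M4)** If $y\le z$ and $x\le x'$, then $e(z,x')-e(z,x)\le e(y,x')-e(y,x)$.

Property (M1) is standard [13]. The others are verified in the Appendix.

We also use two published theorems. By Kirszbraun's theorem [14], a Lipschitz map from a subset of $\mathbb R^J$ to $\mathbb R^J$ extends to all of $\mathbb R^J$ with the same constant. The uncentred Hardy–Littlewood maximal operator on $L^2(\mathbb R)$ has norm $1+\sqrt2$ [15].

## 2. DEFINING THE PROBLEM

Fix $s\ge2$. Let $\mathcal U_s$ consist of the vectors in $\mathbb R^J$ that can be cut into $s$ consecutive, possibly empty, pieces, of which the odd ones increase and the even ones decrease. Thus $\mathcal U_{2k}$ is the set of vectors with at most $k$ peaks. Let $d=d(\beta)$ be the distance from $\beta$ to $\mathcal U_s$.

**Problem 1**

Find a continuous *method* $\mathcal A:\mathbb R^J\to\mathcal U_s$ with as small a *factor* $\gamma$ as possible, where
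$$\|\beta-\mathcal A\beta\|^2\le\gamma\, d(\beta)^2\quad\text{for all }\beta .$$

A method with a finite factor leaves $\mathcal U_s$ fixed, so it is a retraction.

Define $\mathcal U_s$ for functions in the same way, with real break points $0=z_0\le\dots\le z_s=J$. Optimal break points exist by (M1). We write $e_r(a,b)$ and $R_r(a,b)$ for the loss and residual of $\beta$ on $(a,b)$ in the direction of piece $r$. Vectors are identified with step functions on unit cells.

**Lemma 1**

Averaging over the cells of a finite interval partition maps $\mathcal U_s$ into itself, and the new break points can be taken at cell boundaries.

*Proof*

Treat one cell $(a,b)$ at a time, for a function $f\in\mathcal U_s$. If the cell contains no break point, monotonicity is preserved. If it contains several, counted with multiplicity, move the first to $a$ and the others to $b$.

If it contains exactly one, say a peak, the mean is at least $f(a+)$ or at least $f(b-)$. Move the break point to $b$ in the first case and to $a$ in the second. ■

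This is an instance of the classical variation-diminishing property of averaging. It shows that a vector and its step function have the same $d$. It also shows that a method for functions, followed by cell averaging, gives a method for vectors with no worse factor or modulus of continuity.

## 3. STABLE OLIGOMODAL REGRESSION

**Theorem 1**

Let $s\ge2$.

(a) For every $\varepsilon>0$ there is a number $L(s,\varepsilon)$ such that, for every $J$, some $L(s,\varepsilon)$-Lipschitz method has factor $s+\varepsilon$.

(b) If $M\ge2$ is an integer and $J\ge2M^s$, every continuous method has factor at least $s(1-4M^{-1/2})$.

*Proof*

See Appendix.

The idea behind (b) is that an oscillation with rapidly growing widths has $s$ almost orthogonal steps. Least squares removes just one of them. For topological reasons, a continuous method must sometimes remove them all.

Part (a) combines two algorithms. The first has nearly the right factor but is only shown to be continuous. The second is Lipschitz but has a poor bound on its factor. We approximate the first by a Lipschitz map, then use the second to remove the small constraint violations that result. Both algorithms return $\beta$ when $d=0$.

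### 3.1. A continuous method with nearly optimal factor

Let $V_r(x)$ be the smallest loss on $(0,x)$ with $r$ pieces. It is continuous and increasing in $x$, and obeys the usual recursion [5]
$$V_1(x)=e_1(0,x),\qquad V_r(x)=\min_{y\le x}\{V_{r-1}(y)+e_r(y,x)\}.$$
Fix $0<\eta\le1/(3s^2)$ and put $\theta_r=\{1+3s\eta(s-r)\}d^2$. Algorithm *balance* chooses the break points from right to left.

1. Set $n_s=J$ and $\rho_s=0$.
2. For $r=s-1,\dots,0$, define the residual of the later pieces when they start at $x$:
$$\rho_r(x)=R_{r+1}(x,n_{r+1})+\rho_{r+1}(\max(x,n_{r+1})),\qquad W_r(x)=\|\rho_r(x)\|^2 .$$
If $r\ge1$, set $n_r=\max\{x\in[0,J]:V_r(x)-\eta W_r(x)\le\theta_r\}$.
3. Return $F\beta=\beta-\rho_0(0)$.

The output is the piecewise monotone regression with break points $\max(n_1,\dots,n_r)$. These points may jump as $\beta$ varies. The term $\eta W_r$ ensures that they jump only across stretches where the fit is unaffected.

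**Lemma 2**

Algorithm *balance* has factor $s(1+3s^2\eta)$. For each $\omega>0$ there is a $\delta>0$, depending only on $s,\eta,\omega$, such that
$$\|\beta-\beta'\|\le2\delta\, d(\beta)\quad\Longrightarrow\quad\|F\beta-F\beta'\|\le\omega\, d(\beta).\tag{1}$$

### 3.2. A Lipschitz retraction

Moving a jump through a distance $h$ changes a function by order $\sqrt h$. To obtain a Lipschitz map we therefore let neighbouring pieces overlap, and average over the size of the overlap. Averaging over nested sets in this way is the device behind the Lovász extension [16].

There is one obstacle. Two increasing pieces may overlap across the piece between them. Their union can then have a huge loss although each has a small one. We therefore monitor the loss of the union, and must prove that $s$ pieces still reach the end of the data.

Put $w_r=3^{-r}$, $p_0=0$ and $E_{-1}=E_0=\emptyset$. Algorithm *blend* is as follows.

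1. For $r=1,\dots,s$, define
$$A_r(v,x)=E_{r-2}(v)\cup(p_{r-1}(v),x)\qquad(0\le v\le w_{r-1}),$$
$$t_r(u)=\max\{x\in[0,J]:e_r(A_r(2w_r-u,x))\le(4^r+u)^2d^2\}\qquad(|u|\le w_r),$$
$$E_r(v)=A_r(v,t_r(v)),\qquad p_r(v)=\max_{q\le r}t_q(-v)\qquad(0\le v\le w_r).$$
2. Of $E_{s-1}(v)$ and $E_s(v)$, call the one with odd index $I(v)$ and the other $D(v)$. With $w=w_s/3$, compute
$$y=\frac1w\int_w^{2w}P^+_{I(v)}\beta\,dv,\qquad Q\beta=\frac1w\int_w^{2w}P^-_{D(v)}y\,dv .$$

**Theorem 2**

The map $Q$ is a retraction onto $\mathcal U_s$ with Lipschitz constant at most $65\cdot48^s$, for every $J$.

*Proof*

See Appendix.

### 3.3. Non-negativity

Theorem 1 also holds when $\mathcal U_s$ is replaced by its non-negative part, both as the range of the method and in the definition of $d$.

In *balance*, use non-negative monotone regressions. The proof of Lemma 2 needs only (M1), (M4) and the inequality $\|R_{E'}\beta-R_E\beta\|^2\le e(E')-e(E)$. The first two are unchanged, and the last holds for projections onto any nested convex sets.

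In *blend*, set negative output values to zero. This gives a Lipschitz retraction onto the non-negative part, which is all that the proof of Theorem 1(a) needs. The lower bound is proved with non-negative data, for which the two distances agree.

### 3.4. One peak: the exact threshold and a fast algorithm

Now take $s=2$, with no sign constraint. For $1\le n<J$, let
$$C_n=\{b:b_1\le\dots\le b_n,\ \ b_{n+1}\ge\dots\ge b_J\}.$$
For $m\le n$, put $C_{mn}=C_m\cap C_n$. This cone lies in every $C_p$ with $m\le p\le n$. When $m<n$, its members are the unimodal vectors whose flat top covers positions $m+1,\dots,n$. Flat tops were used for another purpose by Wegman [17].

Let $f_{mn}$ be the projection of $\beta$ onto $C_{mn}$, and let $x_{mn}=\|\beta-f_{mn}\|^2-d^2$ be its excess loss. Abbreviate $f_n=f_{nn}$ and $x_n=x_{nn}$. Algorithm *ulsrflat* has a parameter $0<\varepsilon\le1$.

1. Compute all $x_n$ by two monotone regressions, as in *ulsr*.
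2. For $u\ge0$, let the *window* $[m,n]$ be the smallest interval containing every $q$ with $x_q\le u$. Put $f(u)=f_{mn}$ and $X(u)=x_{mn}$.
3. Set $\tau=\max_{u\ge0}(X(u)-6u)_+/\sqrt{X(u)}$, with $0/0=0$.
4. Return the average $b$ of $f(u)$ over $0\le u\le\varepsilon\tau^2/6$. If $\tau=0$, return $f(0)$, which is then the least squares fit.

All the $f(u)$ lie in $C_p$ for any optimal $p$, so $b$ is unimodal.

**Theorem 3**

Let $s=2$ and $J\ge3$, with no sign constraint. Every continuous method has factor at least $2-2/J$. Algorithm *ulsrflat* has the following properties.

(a) Its factor is at most $2-2/J+3\varepsilon$.

(b) Its Lipschitz constant is at most $1+1200/\varepsilon$.

(c) It takes $O(J)$ arithmetic operations.

(d) If $\beta=g+\xi$ with $g$ unimodal, then $\|b-g\|^2\le66Z$, where
$$Z=\sup_{f\in\mathcal U_2}\{2|\langle\xi,f-g\rangle|-\tfrac12\|f-g\|^2\}.$$

*Proof*

See Appendix.

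For least squares, the bound corresponding to (d) is $2Z$. Any risk bound obtained by controlling $Z$ therefore carries over up to a constant.

## 4. EXAMPLE

The following is computed by hand. Take $\beta=[1\ 0\ 0\ 0\ a]^T$ with $0\le a\le1$. Then $d^2=3a^2/4$, and
$$x_1=0,\quad x_2=\tfrac12-\tfrac{a^2}{12},\quad x_3=\tfrac23-\tfrac{a^2}{4},\quad x_4=\tfrac34(1-a^2).$$
Comparison with the constant fit gives $X(u)\le0.8$. For $a\le0.9$ the three positive excesses all exceed $0.8/6$. Hence $\tau=0$, and *ulsrflat* agrees exactly with *ulsr*.

At $a=1$, where least squares jumps, *ulsrflat* returns the constant $0.4$. Its loss is $1.2$ against a minimum of $0.75$. The ratio is $1.6=2-2/5$, exactly the threshold in Theorem 3.

## 5. CONCLUSIONS

Uniformly in the length of the data, the price of continuity for $k$ peaks is a factor $2k$. Lipschitz stability independent of the length costs arbitrarily little more.

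The Lipschitz constants have not been optimized. For $k\ge2$, no running time is claimed for the method of Theorem 1(a), and the exact threshold at fixed $J$ remains open. Since the new methods are not exact minimizers, they do not inherit the descent guarantee of *ulsr* within alternating least squares.

## APPENDIX

**Proof of (M2)–(M4)**

For (M2) and (M3), approximation by cell averages reduces the claim to step functions on a grid containing all relevant end points. There, adjacent violating blocks may be pooled in any order [13].

Pool within $E$ first. Both $P_E\beta$ and $P_{E'}\beta$ are constant on the resulting blocks, and $R_E\beta$ has mean zero on each. Both fits are thus orthogonal to $R_E\beta$, which gives (M2).

For (M3), treat one component at a time. First pool its intersection with $S$, which keeps the function increasing on $S$. If $S$ extends beyond the component on the left, this block is the first one, and further pooling can only raise it. If $S$ extends beyond it on the right, the block is the last one and can only be lowered.

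Property (M4) is immediate if $z\ge x$. Otherwise, in the increasing case, let $f$ and $g$ be the fits on $(y,x')$ and $(z,x)$. On $(y,x)$ use $f$ followed by $\max(f,g)$. On $(z,x')$ use $\min(f,g)$ followed by $f$. Both functions increase, and their losses sum to $e(y,x')+e(z,x)$. ■

**Proof of Lemma 2**

By homogeneity take $d=1$, so that $\theta_0\le2$. The function $\rho_r(x)$ is a sum of residuals on disjoint intervals, each of which shrinks as $x$ grows. Hence
$$\|\rho_r(x)-\rho_r(x')\|^2\le W_r(x)-W_r(x')\qquad(x\le x').\tag{2}$$

Put $m_0=0$ and $m_r=\max\{x:V_r(x)\le\theta_r-s\eta\}$, so that $m_r\le n_r$. We use the following observation.

(∗) If $V_r(x)\le\theta_{r-1}-s\eta$, the last piece of an optimal $r$-piece fit on $(0,x)$ starts at some $y\le m_{r-1}$.

Indeed, $V_{r-1}(y)\le V_r(x)$ for $r\ge2$, and $y=0$ for $r=1$.

*The factor.* We show by downward induction that
$$W_r(x)\le(s-r)\theta_0\quad(x\ge m_r),\qquad V_r(n_r)\le\theta_{r-1}-(s+2)\eta\quad(r\ge1).\tag{3}$$
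Both statements hold for $r=s$. If they hold for $r$, then (∗) gives $e_r(x,n_r)\le\theta_0$ for $x\ge m_{r-1}$. This proves the first statement for $r-1$. At any positive index the first implies the second, because $V_r(n_r)\le\theta_r+2(s-1)\eta$. At $r=0$ we obtain $\|\beta-F\beta\|^2\le s\theta_0$.

*Continuity.* Primes on $\rho,n,V,W,\theta$ refer to $\beta'$. Let $o(1)$ denote a quantity that tends to zero with $\|\beta-\beta'\|$, at a rate depending only on $s$ and $\eta$. We prove by downward induction that
$$\sup_{x\ge m_r}\|\rho_r(x)-\rho'_r(x)\|=o(1).\tag{4}$$
For $r=s-1$ this is (M1). Assume it for some $r\ge1$.

Since $d$ and $\sqrt{V_r(x)}$ are 1-Lipschitz in $\beta$, we have $n'_r\ge m_r$ for small perturbations. Let $x\le x'$ be $n_r$ and $n_r'$ in order. By (3), applied to both data sets, $V_r(x')\le\theta_{r-1}-s\eta$ for small perturbations. On $[x,x']$, the increasing functions $V_r-\eta W_r$ and $V'_r-\eta W'_r$ differ by $o(1)$.

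If $x<x'$, the inequality defining the point $x$ is an equality there. It follows that
$$V_r(x')-V_r(x)+\eta\{W_r(x)-W_r(x')\}=o(1),$$
and both differences are non-negative.

Let $z\ge m_{r-1}$, and take $y\le z$ from (∗) at $x'$. By (M2) and (M4),
$$\|R_r(z,x')-R_r(z,x)\|^2\le e_r(y,x')-e_r(y,x)\le V_r(x')-V_r(x)=o(1).$$
By (2), $\rho_r(\max(z,x))$ and $\rho_r(\max(z,x'))$ also differ by $o(1)$. Thus replacing $n_r$ by $n'_r$ changes $\rho_{r-1}(z)$ by $o(1)$. So does then replacing $\beta$ by $\beta'$, by (M1) and (4). This proves (4) for $r-1$, and the case $r=0$ gives (1). ■

Two lemmas prepare for Theorem 2. The first deals with overlapping pieces.

**Lemma 3**

If $a,a'\le c<T<z$, then
$$\min\{e^+(a,z),\,e^-(a',T)\}\le e^+(a,T)+e^-(a',c)+e^+(c,z).$$

*Proof*

Let $f,g,h$ be the three fits on the right, in order, and put $b=\max(a,a')$. We choose a level $\lambda$ such that

- $\lambda$ lies between $f$ and $g$ throughout $(b,c)$;
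- $f\le\lambda$ on $(a,b)$, and $\lambda\le f$ on $(c,T)$;
- $\lambda\le g$ on $(a',b)$.

At most one of $(a,b)$ and $(a',b)$ is non-empty. Since $f$ increases and $g$ decreases, every lower bound imposed on $\lambda$ is at most every upper bound. Hence $\lambda$ exists.

If $h(T-)\ge\lambda$, use $f$ on $(a,b)$, $\lambda$ on $(b,c)$ and $\max(h,\lambda)$ on $(c,z)$. This function increases on $(a,z)$.

Otherwise $h<\lambda\le f$ on $(c,T)$. Use $g$ on $(a',b)$ and $\lambda$ on $(b,T)$. This function decreases on $(a',T)$.

In either case, at each point the new function equals one of the fits or lies between two of them. Its squared error there is at most the sum of theirs. ■

**Lemma 4**

Let $E(v)$ increase for $0\le v\le3w$. Suppose that $0<\alpha\le w$ and that $E(v-\alpha)\subset E'(v)\subset E(v+\alpha)$ for $w\le v\le2w$. Then, for either sign,
$$\Big\|\int_w^{2w}(R_{E'(v)}\beta-R_{E(v)}\beta)\,dv\Big\|\le3\alpha\|R_{E(3w)}\beta\|.$$

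*Proof*

Call the integrand $Y(v)$, and write $e(v)=e(E(v))$. By (M2), both residuals in $Y(v)$ lie on the sphere whose diameter joins $R_{E(v-\alpha)}\beta$ to $R_{E(v+\alpha)}\beta$. Thus $\|Y(v)\|^2\le e(v+\alpha)-e(v-\alpha)$, and so $\int\|Y\|^2\le2\alpha\,e(3w)$.

If $v'\ge v+2\alpha$, both sets at $v$ are contained in both sets at $v'$. Then (M2) gives $\langle Y(v),Y(v')\rangle=0$. Consequently
$$\Big\|\int Y\Big\|^2\le4\alpha\int\|Y\|^2\le8\alpha^2e(3w).\qquad■$$

**Proof of Theorem 2**

*The construction is well defined.* Every component of $E_{r-2}(v)$ starts at or before $p_{r-1}(v)$. Increasing $x$ in $A_r(v,x)$ therefore only extends a last interval, and the loss is continuous in $x$.

Inductively, $t_r$ and $E_r$ increase with their arguments, while $p_r$ decreases. Moreover,
$$e_r(E_r(v))\le(4^r+1)^2d^2,\tag{5}$$
because $E_r(v)\subset A_r(2w_r-v,t_r(v))$. The same bound for $r-2$ makes $x=0$ admissible in the definition of $t_r$.

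*The pieces reach the end.* Take $d=1$, and let $z_0,\dots,z_s$ be optimal break points. Put $B_1=1$ and $B_r=2\cdot4^{r-2}$ for $r\ge2$. We claim that
$$e_r(A_r(v,z_r))\le B_r^2\qquad(0\le v\le w_{r-1}).\tag{6}$$
Since $B_r\le4^r-1$, this implies $t_r(u)\ge z_r$ for all $u$.

For $r=1$, and then for $r=2$, the set in (6) lies in $(z_{r-1},z_r)$, so the claim holds. Let $r\ge3$, and by symmetry suppose that piece $r$ increases. Put
$$E=E_{r-2}(v),\qquad T=\sup E,\qquad p=p_{r-1}(v)\ge t_{r-1}(-v)\ge z_{r-1},$$
with $T=0$ if $E$ is empty. By (5),
$$e^+(E)+B_{r-1}^2+1\le(4^{r-2}+1)^2+B_{r-1}^2+1\le B_r^2.\tag{7}$$

If $T\le p$, the added interval is a separate component with loss at most 1. If $T>p$ and $T\ge z_r$, nothing is added. In both cases (6) follows.

It remains to treat $p<T<z_r$. Here the last component $(a,T)$ of $E$ is replaced by $(a,z_r)$. Put $H(x)=A_{r-1}(2w_{r-1}+v,x)$. By induction, $e^-(H(z_{r-1}))\le B_{r-1}^2$. Since $T>t_{r-1}(-v)$, we also have
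$$e^-(H(T))>(4^{r-1}-1)^2\ge B_r^2.\tag{8}$$

The two sets therefore differ. So $H(T)$ is obtained from $H(z_{r-1})$ by extending a last, possibly empty, interval $(a',c)$ to $(a',T)$, where $a'\le c$ and $z_{r-1}\le c<T$. In particular, $e^+(c,z_r)\le1$.

If $a\ge c$, then $e^+(a,z_r)\le1$ and (6) follows from (7). Otherwise apply Lemma 3 and add the losses of the unchanged components. This shows that $e^+(A_r(v,z_r))$ or $e^-(H(T))$ is at most the left side of (7). The second alternative contradicts (8), which proves (6).

*Feasibility.* We now have $0=p_0\le p_1(0)\le\dots\le p_s(0)=J$. The odd intervals of this partition lie in every $I(v)$, and the even ones lie in every $D(v)$. Thus $y$ increases on the odd intervals, and by (M3) so does $Q\beta$. Also $Q\beta$ decreases on the even intervals. Hence $Q\beta\in\mathcal U_s$.

With $K=4^s+1$, inequality (5) and (M1) give
$$\|y-\beta\|\le Kd,\qquad\|R^-_{D(v)}y\|\le2Kd,\qquad\|Q\beta-\beta\|\le3Kd.\tag{9}$$

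*The Lipschitz constant.* Let $d>0$, let $\delta=\|\beta-\beta'\|\le d/2$, and put $\alpha=2(K+1)\delta/d$. Primes refer to $\beta'$. For any set $A$,
$$\|R_A\beta'\|\le(4^r+u)d'\quad\Longrightarrow\quad\|R_A\beta\|\le(4^r+u+\alpha)d,$$
and the same holds with the two data sets exchanged.

It follows by induction that $t_r'(u)\le t_r(u+\alpha)$ and $t_r(u)\le t_r'(u+\alpha)$, whenever the arguments are in range. Indeed, these inequalities at smaller indices give $A_r(v-\alpha,x)\subset A'_r(v,x)$ and the symmetric inclusion, and we take $v=2w_r-u$.

Therefore $E_r(v-\alpha)\subset E'_r(v)\subset E_r(v+\alpha)$. For $\alpha\le w$, two applications of Lemma 4, with (5) and (9), yield
$$\|Q\beta-Q\beta'\|\le\delta+\frac{3\alpha}{w}(Kd+2Kd)=\Big\{1+\frac{18K(K+1)}{w}\Big\}\delta\le65\cdot48^s\,\delta .$$
If $d=0$, then (9) applied to $\beta'$ gives the bound $(1+3K)\delta$. The stated bound thus holds at every point for all sufficiently small perturbations. It extends to all pairs along line segments. ■

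**Proof of Theorem 1(a)**

We adapt the standard approximation of uniformly continuous maps by Lipschitz maps [18] to the varying scale $d$. Regard $F$ and $Q$ as maps on $\mathbb R^J$, by Lemma 1.

Choose $\eta$ so that $\|F\beta-\beta\|\le Cd(\beta)$ with $C^2=s+\varepsilon/2$. Given $\omega>0$, take $\delta\le\min(\omega,1/2)$ satisfying (1). Let $N\subset\mathbb R^J$ be a maximal set whose distinct points satisfy
$$\|\beta-\beta'\|\ge\delta\max\{d(\beta),d(\beta')\}.$$

For two points of $N$, call their distance $\ell$ and the maximum on the right $\Delta$. If $\ell\ge\Delta/2$, their images under $F$ differ by at most $(1+4C)\ell$.

Otherwise $d$ lies between $\Delta/2$ and $3\Delta/2$ on the segment joining them. Divide this segment into at most $2\ell/(\delta\Delta)$ steps of length at most $\delta\Delta$. By (1), the images differ by at most $3\omega\ell/\delta$.

Thus $F$ has Lipschitz constant at most $\Lambda=\max(1+4C,3\omega/\delta)$ on $N$. Extend it from $N$ to a $\Lambda$-Lipschitz map $G$ by Kirszbraun's theorem. By maximality, every $\beta$ is within $2\delta d(\beta)$ of a point of $N$. Hence
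$$\|G\beta-F\beta\|\le(2\delta\Lambda+\omega)d\le(9+8C)\omega d .$$

Put $\mathcal A=Q\circ G$. Since $Q$ fixes $F\beta$,
$$\|\mathcal A\beta-\beta\|\le\{C+65\cdot48^s(9+8C)\omega\}d .$$
For small $\omega$ the factor is at most $s+\varepsilon$. None of the constants involves $J$. ■

**Proof of Theorem 1(b)**

Cut the indices into $s+1$ blocks, of lengths $\ell_i=M^{i-1}$ for $i\le s$ and $\ell_{s+1}\ge M^s$. Consider data that are constant on these blocks. By Lemma 1 we may average the output over the blocks, which does not increase the loss.

For a vector with block values $b_i$, use the coordinates
$$y_i=(-1)^i\sqrt{\ell_i}\,(b_{i+1}-b_i)\quad(i\le s),\qquad y_{s+1}=\sqrt{\ell_{s+1}}\,b_{s+1}.$$
In terms of the orthonormal coordinates $\sqrt{\ell_i}\,b_i$, this map is a diagonal sign matrix plus a matrix of norm at most $\mu=M^{-1/2}$. It therefore changes distances by a factor between $1-\mu$ and $1+\mu$.

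The vector belongs to $\mathcal U_s$ exactly when $y_i\le0$ for some $i\le s$. If there is such an $i$, let piece $i$ consist of blocks $i$ and $i+1$, and give every other piece one block. If there is none, piece $r$ cannot extend beyond block $r$, by induction on $r$.

Let $(y_1,\dots,y_s)$ range over the simplex $\Sigma=\{y_i\ge0,\ \sum_{i\le s} y_i=1\}$. Fix $y_{s+1}$ so large that all these data are non-negative. On $\Sigma$,
$$d\le\frac{\min_{i\le s} y_i}{1-\mu}\le\frac1{s(1-\mu)} .$$

Let $S_i\subset\Sigma$ be the closed set on which coordinate $i$ of the output is non-positive. These $s$ sets cover $\Sigma$. Since feasible data are fixed, $S_i$ contains the facet $y_i=0$.

The sets have a common point, by the following argument of Knaster–Kuratowski–Mazurkiewicz type. If they had none, the distances to the $S_i$, normalized to sum to one, would map $\Sigma$ continuously into its boundary and each facet into itself. On the boundary this map would be homotopic both to the identity and to a constant, which is impossible.

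At a common point, the input and output differ by at least $1/\sqrt s$ in the $y$ coordinates. Hence
$$\gamma\ge s\Big(\frac{1-\mu}{1+\mu}\Big)^2\ge s(1-4\mu).\qquad■$$

The last two lemmas prepare for Theorem 3. Put $\kappa^2=2-2/J$.

**Lemma 5**

For every $\beta$,
$$\operatorname{dist}(\beta,C_{mn})\le\kappa\max\{\operatorname{dist}(\beta,C_m),\operatorname{dist}(\beta,C_n)\}.$$

*Proof*

Let $m<n$. We first show that any $f\in C_m$ and $g\in C_n$ admit a vector $b\in C_{mn}$ with
$$\|f-b\|+\|b-g\|\le\kappa\|f-g\|.\tag{10}$$

Choose modes $p\le m+1$ of $f$ and $q\ge n$ of $g$, and put $h=f-g$. On $[p,q]$, $f$ decreases and $g$ increases. So there is an increasing 1-Lipschitz function $\varphi$ with $\varphi(h_j)=f_j$ on $[p,q]$.

For any constant $c$, put $b=f-\varphi(h)+c$. This vector is constant on $[p,q]$, and $b_j$ is an increasing function of both $f_j$ and $g_j$. Hence $b\in C_{mn}$.

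Both $f-b$ and $b-g$ are increasing functions of $h$. After sorting and centring, they become non-negative combinations $x,y$ of centred step vectors. The steps at $i\le j$ have cosine $\sqrt{i(J-j)/\{j(J-i)\}}\ge1/(J-1)$. This gives the familiar bound $\langle x,y\rangle\ge\|x\|\|y\|/(J-1)$, and therefore $\|x\|+\|y\|\le\kappa\|x+y\|$.

Choose $c$ so that the mean $\bar h$ is shared between $f-b$ and $b-g$ in the ratio $\|x\|:\|y\|$, or equally if both vanish. The square of the left side of (10) is then $(\|x\|+\|y\|)^2+J\bar h^2\le\kappa^2\|h\|^2$.

Now let $t$ be the maximum in the lemma and $\rho=\|\beta-f_{mn}\|$. We may assume $t<\rho$. Put $\sin\phi=t/\rho$, and measure height from $f_{mn}$ in the direction of $\beta$. All of $C_{mn}$ has height at most zero. The fits $f_m$ and $f_n$ have positive height and lie in the circular cone of half-angle $\phi$ about this axis, with apex $f_{mn}$.

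Slide these two fits towards the apex until both have the same height $a>0$. They remain in $C_m$ and $C_n$, and their distance $\ell$ is at most $2a\tan\phi$. By reflection, any path between them through $C_{mn}$ has length at least $\sqrt{\ell^2+4a^2}$. So (10) gives $\ell^2+4a^2\le\kappa^2\ell^2$, whence $\sin\phi\ge1/\kappa$. ■

**Lemma 6**

Let $g_1,\dots,g_N$ be the fits for a strictly increasing chain of windows that starts with $[p,p]$. With absolute values taken entrywise,
$$\Big\|\sum_{i=2}^N|g_i-g_{i-1}|\Big\|\le6\|g_1-g_N\|.$$

*Proof*

For $m<n$, let $c$ be the top level of $f_{mn}$. The two legs of $f_{mn}$ are the monotone regressions of the first $m$ and the last $J-n$ entries, clipped at $c$. The level $c$ is the largest mean of $\beta$ over an interval containing $[m+1,n]$. Indeed, it is the mean over the top block, and the indicator of each such interval lies in $C_{mn}$.

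Thus the top levels $c_2,\dots,c_N$ decrease. Shortening a leg at its high end can only raise its remaining unclipped values, by the min–max formula for monotone regression [13]. Hence $g_i\ge\min(g_{i-1},c_i)$.

An entry can therefore fall only by landing on the top level, and it then stays on the top level. The total fall of entry $j$ is at most $(\max_i g_{ij}-c_N)_+$.

The set $S=\{l:g_{il}\ge g_{ij}\}$ is an interval containing $j$. It is a union of blocks of $g_i$, and its indicator lies in $C_p$. Therefore
$$g_{ij}\le\operatorname{mean}_S g_i=\operatorname{mean}_S\beta\le\operatorname{mean}_S g_1 .$$
Since $g_N\le c_N$, the total fall is bounded by the maximal function of $g_1-g_N$. The total variation of an entry is its net change plus twice its fall. The maximal inequality now gives the constant $1+2(1+\sqrt2)<6$. ■

**Proof of Theorem 3**

*The lower bound.* Follow $\beta_t=[1-t\ \ 0\ \cdots\ 0\ \ t]^T$ for $0\le t\le1$. The two end vectors are fixed by the method, so some output $b$ has $b_1=b_J$. By unimodality, all its entries are at least $b_1$.

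Let $v=[1\ 0\ \cdots\ 0\ 1]^T-(2/J)\mathbf 1$. Then $\langle v,b\rangle\le0$, whereas $\langle v,\beta_t\rangle=1-2/J=\|v\|^2/2$. The loss is thus at least $(J-2)/(2J)$. Keeping the larger end entry and averaging the rest gives $d^2\le(J-2)/\{4(J-1)\}$. The ratio is at least $2-2/J$.

*(a)* For $u\le\varepsilon\tau^2/6$ we have $X(u)\le\varepsilon\tau^2+\tau\sqrt{X(u)}$. Hence, using convexity of the loss,
$$\sqrt{X(u)}\le(1+\varepsilon)\tau,\qquad\|\beta-b\|^2\le d^2+(1+\varepsilon)^2\tau^2.\tag{11}$$
For every $u$, Lemma 5 gives $d^2+X(u)\le\kappa^2(d^2+u)$. Therefore $\tau^2\le\max_u(X(u)-6u)_+\le(1-2/J)d^2$, and (a) follows.

*(b)* Equivalently, $\tau$ is the maximum over all $m\le n$ of $(x_{mn}-6\max(x_m,x_n))_+/\sqrt{x_{mn}}$. It is thus continuous in $\beta$. Where $\tau>0$, $b$ is continuous by dominated convergence. Where $\tau=0$, the least squares fit is unique, and continuity follows because $b$ is always within $2\tau$ of such a fit.

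Move $\beta$ along a line at unit speed. All quantities are semi-algebraic, so the line splits into finitely many intervals on which they are smooth and all windows, orderings and maximizers are fixed. It suffices to bound the derivative on each interval. If $\tau=0$ there, $b$ is a projection onto a convex set and is 1-Lipschitz. Suppose that $\tau>0$, and let $p$ be optimal.

Consider a window $[m,n]$ containing $p$, with excess $X$. For every $q$ in it, $\|f_q-f_{mn}\|^2\le X$. The gradient of $x_{mn}$ along the line is given by $2(f_p-f_{mn})$, and likewise for $x_q$. Hence
$$|\dot X|\le2\sqrt X,\qquad|\dot x_q|\le4\sqrt X .$$
For the maximizing window, $\tau=\sqrt X-6x_q/\sqrt X$ with $q$ an end point and $6x_q\le X$. It follows that $|\dot\tau|\le26$.

Write the output as
$$b=g_1+\sum_{i=2}^N\lambda_i(g_i-g_{i-1}),\qquad\lambda_i=1-\frac{6u_i}{\varepsilon\tau^2}\in[0,1],$$
where $g_1=f_p$ and $u_i$ is the value $x_q$ at which window $i$ is reached. By (11),
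$$|\dot\lambda_i|\le\frac{48/\varepsilon+52}{\tau}\le\frac{100}{\varepsilon\tau},\qquad\|g_1-g_N\|\le2\tau .$$
With the weights frozen, $b$ is a convex combination of 1-Lipschitz maps. Lemma 6 therefore gives $\|\dot b\|\le1+1200/\varepsilon$.

*(c)* Two linear-time passes store the loss and the last block of every prefix regression, and likewise for suffixes [1, 4]. The windows are obtained in order by merging the running minima of $x_n$ from the two ends.

By the proof of Lemma 6, the top block only grows. For each new window, extend the old top over the required positions. Then absorb the higher adjacent stored block for as long as it exceeds the current mean, as in the fixed-mode algorithm of References 1 and 3. There are $O(J)$ absorptions in all.

Each fit consists of a prefix regression, a constant and a suffix regression. Its loss is thus available in constant time from cumulative sums, which gives $\tau$ and the weights.

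Finally, each prefix regression is a shorter one followed by one block. Passing the weights along these links, and adding the blocks in a difference array, forms the weighted sum in one sweep. Suffixes are treated in the same way.

*(d)* For every unimodal $f$,
$$\tfrac12\|f-g\|^2-Z\le\|\beta-f\|^2-\|\xi\|^2\le\tfrac32\|f-g\|^2+Z.\tag{12}$$
In particular, $\|\xi\|^2-Z\le d^2\le\|\xi\|^2$.

If $x_m,x_n\le u$, then (12) places $g$ within squared distance $2(u+Z)$ of both $C_m$ and $C_n$. By Lemma 5, $g$ is within squared distance $4(u+Z)$ of $C_{mn}$. Using (12) again gives $X(u)\le6u+8Z$, so $\tau^2\le8Z$. By (11) and (12),
$$\|b-g\|^2\le2(Z+4\tau^2)\le66Z.\qquad■$$
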